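\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}^C_T}
\newcommand{\hv}{\widehat{\upsilon}}
\newcommand{\gi}{\gamma_\infty}
\newcommand{\Gi}{G_\infty}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Dynamic Regret Bound for DADAM:\\ A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
The main theorem of Nazari, Tarzanagh and Michailidis on the decentralized adaptive method \textsc{Dadam} bounds its dynamic regret for convex losses. We show that the theorem is false as stated, so it has no proof at full strength. On every network with at least two agents, fixed linear losses can cause linear regret while the stated bound is $O(\sqrt{T\log T})$. We then give a short proof of a corrected theorem. Under the original hypotheses, the stated bound holds with smaller constants once a term measuring the disagreement among the agents' second moments is added. This term vanishes when the second moments agree, and its coefficient is optimal. The same argument proves the original inequality, with no added term, after a change to the consensus step. Each upper bound follows from one elementary summation lemma and an inequality for a single round.

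\medskip\noindent
Adaptive gradient method. Decentralized online optimization. Dynamic regret.

\section{Introduction}

In decentralized online optimization, $n$ agents receive private losses and try to track the minimizer of their average by exchanging messages with their neighbors. Performance is commonly measured by \textit{dynamic} regret \cite{zinkevich}. Shahrampour and Jadbabaie \cite{sj} bounded this regret for decentralized mirror descent, in which all agents use the same geometry. Adaptive methods such as \textsc{Adam} \cite{adam} and \textsc{Amsgrad} \cite{reddi} instead learn a diagonal geometry from past gradients. \textsc{Dadam} \cite{dadam} combines the two approaches and lets each agent learn its own geometry. Its main guarantee is the dynamic regret bound in \cite[Theorem~5]{dadam}.\footnote{Statements and numbering refer to the arXiv text of \cite{dadam}. We make no claim about other versions or about its nonconvex results.}

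Unequal adaptive step-sizes are known to bias decentralized methods. The closest earlier work is that of Chen, Karimi, Zhao and Li \cite{chen}. They give a two-agent problem on which unconstrained \textsc{Dadam}, with a constant step-size and zero decay parameters, converges to a non-stationary point, and they propose a consensus on the second moments as a remedy. They do not dispute the regret bounds of \cite{dadam}, and conjecture that the definition of regret explains the discrepancy. For minimax problems, Huang et al.\ \cite{huang} give an example in which a distributed adaptive method stalls, together with an upper bound containing a step-size inconsistency term. Our counterexample uses the mechanism identified in these two papers and shows that it contradicts the regret bound itself.

The contributions of this paper are as follows.
\begin{itemize}
\item[-] Theorem~\ref{thm:false} disproves \cite[Theorem~5]{dadam} for every admissible choice of parameters and every network with $n\ge2$.
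\item[-] Theorem~\ref{thm:main} proves the corrected bound for the unchanged algorithm. It implies the original bound whenever the agents' second moments agree.
\item[-] Theorem~\ref{thm:fix} proves the original bound, under the original hypotheses, for a variant in which agents average local quadratic models.
\end{itemize}

The argument in \cite{dadam} uses six lemmas, and we avoid two of its principal estimates. The first is the network error bound obtained by expanding the iterates in powers of the mixing matrix (\cite[Lemma~15]{dadam}, \cite[Lemma~1]{sj}). We pay for the disagreement in each round with the variance that averaging removes in that same round. The second is the bound on $\sum_t\alpha_tm_t^2/\sqrt{\hv_t}$ (\cite[Lemma~14]{dadam}), which is also used in the centralized analyses \cite{reddi,alacaoglu}. The theorem assumes geometrically decaying momentum, so we treat momentum as a summable perturbation and need no relation between $\beta_1$ and $\beta_2$. Unlike \cite{alacaoglu}, our upper bounds do not cover constant momentum.

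The individual tools are classical: the three-point inequality of mirror descent \cite{beck}, telescoping against a moving comparator \cite{zinkevich}, the gradient sum estimate of \cite{reddi}, and the decrease of variance under averaging \cite{noot}. We derive each in the form needed.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} states the counterexample and the corrected bound, Section~\ref{sec:fix} treats the modified update, and Section~\ref{sec:end} concludes. Complete proofs appear in the Supplementary Material.

\subsection{Mathematical Preliminaries and Notations}

The indices $i,j$ range over agents $1,\dots,n$, the index $t$ over rounds $1,\dots,T$, and $d$ over coordinates $1,\dots,p$. Products $\odot$, quotients, powers, maxima and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. For $w\ge0$ in $\mathbb{R}^p$, put
\[
\|x\|_w^2=\sum_dw_dx_d^2,\qquad \|x\|_{1/w}^2=\sum_dx_d^2/w_d .
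\]
The latter is used only if $x_d=0$ whenever $w_d=0$, with $0/0=0$. Young's inequality reads
\begin{equation}\label{young}
\langle a,b\rangle\le\frac s2\|a\|_{1/w}^2+\frac1{2s}\|b\|_w^2,\qquad s>0 .
\end{equation}

\section{Problem Formulation and Algorithm}\label{sec:alg}

In round $t$, agent $i$ chooses $x_{i,t}\in\X\subset\mathbb{R}^p$ and then observes $g_{i,t}=\nabla f_{i,t}(x_{i,t})$. Let $f_t=\frac1n\sum_if_{i,t}$, and let $x_t^*$ minimize $f_t$ over $\X$. As in \cite{dadam}, the regret and the path lengths are
\[
\Reg=\frac1n\sum_{t}\sum_{i}\big(f_{i,t}(x_{i,t})-f_{i,t}(x_t^*)\big),\qquad
D_{T,d}=\sum_{t=1}^{T-1}|x^*_{t+1,d}-x^*_{t,d}| .
\]

Fix a mixing matrix $W$ and parameters $\alpha>0$, $\beta_1,\beta_2,\beta_3\in[0,1)$ and $\lambda\in(0,1)$. Set $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. Starting from $x_{i,1}=x_1\in\X$ and $m_{i,0}=\upsilon_{i,0}=\hv_{i,0}=0$, \textsc{Dadam} computes
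\begin{align}
m_{i,t}&=\beta_{1,t}m_{i,t-1}+(1-\beta_{1,t})g_{i,t},
&\upsilon_{i,t}&=\beta_2\upsilon_{i,t-1}+(1-\beta_2)g_{i,t}^2,\label{mom}\\
\hv_{i,t}&=\beta_3\hv_{i,t-1}+(1-\beta_3)\max(\hv_{i,t-1},\upsilon_{i,t}),
&h_{i,t}&=\sqrt{\hv_{i,t}},\label{vhat}
\end{align}
and then
\begin{equation}\label{step}
y_{i,t}=\sum_jW_{ij}x_{j,t},\qquad
x_{i,t+1}\in\argmin_{x\in\X}\Big\{\alpha_t\langle m_{i,t},x\rangle+\tfrac12\|x-y_{i,t}\|_{h_{i,t}}^2\Big\}.
\end{equation}
If $h_{i,t}>0$, then $x_{i,t+1}$ is the weighted projection of $y_{i,t}-\alpha_tm_{i,t}/h_{i,t}$ onto $\X$, which is how \cite{dadam} writes it. The form \eqref{step} also allows zero entries in $h_{i,t}$. With $\kappa=\sqrt{(1-\beta_2)(1-\beta_3)}$, the updates give
\begin{equation}\label{basic}
h_{i,t}\ge h_{i,t-1},\qquad h_{i,t}\ge\kappa|g_{i,t}| .
\end{equation}
Following the proofs in \cite{dadam}, we write $\|g_{1:T,d}\|^2=\sum_t\sum_ig_{i,t,d}^2$ and $\hv_t=\sum_i\hv_{i,t}$.

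\section{Convergence Analysis}\label{sec:conv}

We work in the setting of \cite[Theorem~5]{dadam}.

\begin{assum}\label{as:W}
The matrix $W$ is doubly stochastic, and its second largest singular value $\sigma$ is less than $1$. For $n=1$ we set $\sigma=0$.
\end{assum}

\begin{assum}\label{as:f}
The set $\X$ is closed and convex, with finite $\ell_\infty$ diameter $\gi$. Each $f_{i,t}$ is convex and differentiable, and $\|g_{i,t}\|_\infty\le\Gi$.
\end{assum}

The condition $\sigma<1$ holds for a connected network with positive diagonal weights, and the bound of \cite{dadam} is void without it. Both $W$ and $W^\top$ fix the all-ones vector $\mathbf 1$ and have operator norm $1$, so $\sigma$ is the norm of $W$ on $\mathbf 1^\perp$. Thus, if $z\in\mathbb{R}^n$ has mean $\bar z$, then $Wz$ has mean $\bar z$ and
\begin{equation}\label{mix}
\|Wz-\bar z\mathbf 1\|\le\sigma\|z-\bar z\mathbf 1\| .
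\end{equation}

\subsection{Failure of the Stated Bound}

Put $\eta=\beta_1/\sqrt{\beta_2}$ and $S_T=\frac{\alpha}{\kappa}\sqrt{1+\log T}\sum_d\|g_{1:T,d}\|$. Theorem~5 of \cite{dadam} asserts that $\Reg\le B_T$ whenever $\eta<1$, where
\begin{align*}
B_T={}&\Big(\frac1{2\sqrt n}+\frac4{(1-\sigma)\sqrt{(1-\beta_1)(1-\eta)}}\Big)S_T
+\frac{p\Gi\gi(1+\gi/(2\alpha))}{(1-\beta_1)^2(1-\lambda)^2}\\
&+\sum_d\frac{\gi(\gi+D_{T,d})}{\sqrt n(1-\beta_1)\alpha}\sqrt{T\hv_{T,d}} .
\end{align*}

\begin{thm}\label{thm:false}
Fix any parameters with $\eta<1$. Let $p=1$, $x_1=0$ and $r=\alpha/\kappa$.
\begin{itemize}
\item[(a)] Let $n=2$, $W_{ij}=1/2$, $\X=[-r,L]$ with $L\ge r$, $f_{1,t}(x)=x$ and $f_{2,t}(x)=-3x$. Then $\Reg\ge LT-4r\sqrt T$.
\item[(b)] For every $n\ge2$ and every $W$ satisfying Assumption~\ref{as:W}, there are time-independent linear losses on $\X=[-1,1]$ with $\limsup_{T\to\infty}\Reg/T\ge1/n$.
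\end{itemize}
In both cases Assumption~\ref{as:f} holds and $B_T=O(\sqrt{T\log T})$.
\end{thm}

For instance, take $\beta_1=\beta_3=0$, $\beta_2=3/4$, $\alpha=\lambda=1/2$, $L=1$ and $\Gi=3$ in (a). At $T=10^4$ the regret is at least $9600$, while $B_T<6300$.

\begin{rem}
The first displayed identity in the proof of \cite[Lemma~16]{dadam} omits a positive multiple of
\[
\|y_{i,t+1}-x_t^*\|_{h_{i,t+1}}^2-\|x_{i,t+1}-x_t^*\|_{h_{i,t+1}}^2 .
\]
If the weights do not depend on $i$, the sum of these terms over $i$ is nonpositive by Jensen's inequality. Otherwise it can be positive and cannot be discarded.
\end{rem}

\subsection{The Corrected Bound}

For $c\ge0$, define
\[
R_T(c)=\frac{c}{\sqrt n}S_T+\frac{2\beta_1p\Gi\gi}{1-\lambda}
+\sum_d\frac{\gi(\gi/2+D_{T,d})}{\sqrt n\,\alpha}\sqrt{T\hv_{T,d}} .
\]
Since $2\beta_1(1-\beta_1)^2\le1$, a term-by-term comparison gives
\begin{equation}\label{compare}
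R_T(c)\le B_T\qquad\text{if $\eta<1$ and $c\le4\sqrt n/(1-\sigma)$.}
\end{equation}
Let $\bar h_t=\sqrt{\hv_t/n}$ be the root mean square of $h_{1,t},\dots,h_{n,t}$. The disagreement term is
\[
E_T=\frac{\gi}{n}\sum_t\sum_i\frac1{\alpha_t}\big\|(h_{i,t}-\bar h_t)\odot(x_{i,t+1}-y_{i,t})\big\|_1 .
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:W} and~\ref{as:f}, \textsc{Dadam} satisfies
\[
\Reg\le R_T\Big(\frac1{1-\sigma}\Big)+E_T .
\]
In particular, $\Reg\le B_T+E_T$ if $\eta<1$. Neither inequality remains true in general if $E_T$ is replaced by $\theta E_T$ with a constant $\theta\in[0,1)$.
\end{thm}

\begin{cor}
If in addition $\eta<1$ and $\hv_{i,t}$ does not depend on $i$, then $E_T=0$ and $\Reg\le B_T$.
\end{cor}

The corollary applies when $n=1$, and more generally when $|g_{i,t}|$ does not depend on $i$. An example is given by arbitrary linear losses with coefficients $\pm1$.

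\section{A Variant of \textsc{Dadam} with a Corrected Update Rule}\label{sec:fix}

The iterates of \textsc{Dadam} do not change when one agent's losses are multiplied by a positive constant, although the minimizer may move. To remove this invariance, we let agents average their quadratic models
\[
q_{j,t}(x)=\alpha_t\langle m_{j,t},x\rangle+\tfrac12\|x-x_{j,t}\|_{h_{j,t}}^2 .
\]
Keep \eqref{mom}, set $\tilde h_{i,0}=0$, and replace \eqref{vhat} and \eqref{step} by
\begin{align}
\hv_{i,t}&=\beta_3\tilde h_{i,t-1}^2+(1-\beta_3)\max(\tilde h_{i,t-1}^2,\upsilon_{i,t}),
&h_{i,t}&=\sqrt{\hv_{i,t}},\label{vhat2}\\
x_{i,t+1}&\in\argmin_{x\in\X}\sum_jW_{ij}q_{j,t}(x),
&\tilde h_{i,t}&=\sum_jW_{ij}h_{j,t}.\label{step2}
\end{align}
When $\tilde h_{i,t}>0$, the new iterate is the $\tilde h_{i,t}$-weighted projection onto $\X$ of
\[
\sum_jW_{ij}(h_{j,t}\odot x_{j,t}-\alpha_tm_{j,t})\big/\tilde h_{i,t}.
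\]
Each agent therefore sends two vectors to its neighbors per round instead of one. As in \textsc{Dadam}, induction gives $\|h_{i,t}\|_\infty\le\Gi$.

Exchanging second moments is the remedy proposed in \cite{chen,huang}. Averaging the coefficients of quadratic models is familiar from sensor fusion \cite{xbl} and Newton--Raphson consensus \cite{nrc}. The rule above differs from the \textsc{C-Dadam} correction of \cite{dadam}. In the next theorem, $R_T$ and $B_T$ are evaluated on the gradients and second moments that this rule generates.

\begin{thm}\label{thm:fix}
Under Assumptions~\ref{as:W} and~\ref{as:f}, the method \eqref{mom}, \eqref{vhat2}, \eqref{step2} satisfies $\Reg\le R_T(1/2)$. In particular, $\Reg\le B_T$ if $\eta<1$.

If moreover $\|\nabla f_{i,t}\|_\infty\le\Gi$ on all of $\X$ and $\underline h:=\min_{i,d}h_{i,1,d}>0$, then
\begin{equation}\label{global}
\frac1n\sum_t\sum_i\big(f_t(x_{i,t})-f_t(x_t^*)\big)\le R_T(1)+\frac{4\alpha p\Gi^2\sqrt T}{\underline h\,(1-\sigma^2)} .
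\end{equation}
\end{thm}

The quantity $\Reg$ charges each agent only its own loss, so it can be small without any agreement between agents. Inequality \eqref{global} shows that the modified method also performs well on the network loss, which is the criterion of \cite{sj}.

\begin{rem}\label{rem:stoch}
Exact gradients are a special case of stochastic ones, so Theorem~\ref{thm:false} also refutes the stochastic bound \cite[Theorem~6]{dadam}. Suppose the losses are fixed in advance and $g_{i,t}$ is a conditionally unbiased gradient estimate with $\mathbb{E}\|g_{i,t}\|^2\le\xi^2$. Then the bounds on $\Reg$ in Theorems~\ref{thm:main} and~\ref{thm:fix} hold with expectations on both sides and $\xi$ in place of $\Gi$.
\end{rem}

\section{Conclusion}\label{sec:end}

The dynamic regret bound stated for \textsc{Dadam} fails because each agent normalizes its gradients separately. It becomes true after adding the disagreement term $E_T$, or after replacing the average of iterates by an average of quadratic models. In both cases the network can be handled within a single round, and the sum over rounds is as elementary as in the centralized setting.

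\section{Supplementary Material}

\subsection{An Auxiliary Lemma}

By convexity,
\begin{equation}\label{lin}
\Reg\le\frac1n\sum_t\ell_t,\qquad\text{where}\quad \ell_t=\sum_i\langle g_{i,t},x_{i,t}-x_t^*\rangle .
\end{equation}
For each algorithm we will compare $\ell_t$ with the quantity $\Phi_t(c)$ of the following lemma.

\begin{lem}\label{lem:sum}
Let Assumption~\ref{as:f} hold, let $x_{i,t}\in\X$, and let $m_{i,t}$ be given by \eqref{mom}. Suppose the nonnegative vectors $w_{i,t},\tilde w_{i,t}$ satisfy, entrywise,
\begin{equation}\label{weights}
\tilde w_{i,t}\le w_{i,t+1},\qquad
\sum_i\tilde w_{i,t}=\sum_iw_{i,t}\le\sqrt{n\hv_t},\qquad
\sum_i\frac{g_{i,t}^2}{w_{i,t}}\le\frac1\kappa\Big(n\sum_ig_{i,t}^2\Big)^{1/2}.
\end{equation}
Then $\frac1n\sum_t\Phi_t(c)\le R_T(c)$ for every $c\ge0$, where
\[
\Phi_t(c)=\sum_i\bigg[\frac{\|x_{i,t}-x_t^*\|_{w_{i,t}}^2-\|x_{i,t+1}-x_t^*\|_{\tilde w_{i,t}}^2}{2\alpha_t}
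+c\alpha_t\|g_{i,t}\|_{1/w_{i,t}}^2+\gi\|g_{i,t}-m_{i,t}\|_1\bigg].
\]
\end{lem}

\begin{proof}
\textit{Distance terms.} Fix a coordinate $d$. Put $a_{i,t}=w_{i,t,d}/\alpha_t$, $b_{i,t}=\tilde w_{i,t,d}/\alpha_t$ and $u_t=x_{t,d}^*$, with $b_{i,0}=0$ and $u_0=u_1$. Then $b_{i,t-1}\le a_{i,t}$, so $A_t:=\sum_ia_{i,t}=\sum_ib_{i,t}$ is nondecreasing, starting from $A_0=0$. Shift the index in the subtracted terms and drop the last of them. The contribution of coordinate $d$ is then at most
\begin{align*}
&\frac12\sum_t\sum_i\big[a_{i,t}(x_{i,t,d}-u_t)^2-b_{i,t-1}(x_{i,t,d}-u_{t-1})^2\big]\\
&\qquad\le\frac12\sum_t\big[\gi^2(A_t-A_{t-1})+2\gi A_{t-1}|u_t-u_{t-1}|\big]
\le\gi(\gi/2+D_{T,d})A_T ,
\end{align*}
and $A_T\le\sqrt{nT\hv_{T,d}}/\alpha$.

\textit{Gradient terms.} By \eqref{weights}, Cauchy--Schwarz and $\sum_t1/t\le1+\log T$,
\[
\sum_t\sum_i\alpha_t\|g_{i,t}\|_{1/w_{i,t}}^2
\le\frac{\alpha\sqrt n}{\kappa}\sum_d\sum_t\frac1{\sqrt t}\Big(\sum_ig_{i,t,d}^2\Big)^{1/2}\le\sqrt n\,S_T .
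\]

\textit{Momentum terms.} The vector $m_{i,t-1}$ is a convex combination of $0$ and earlier gradients, and $g_{i,t}-m_{i,t}=\beta_{1,t}(g_{i,t}-m_{i,t-1})$. Hence $\sum_t\|g_{i,t}-m_{i,t}\|_1\le2\beta_1p\Gi/(1-\lambda)$ for each $i$.

Adding the three contributions and dividing by $n$ gives $R_T(c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}

\begin{proof}
Consider losses $f_{i,t}(x)=c_ix$ with all $c_i\ne0$ and $\sum_ic_i\ne0$. Then $m_{i,t}=c_i\mu_t$ and $h_{i,t}=|c_i|\nu_t$, where $\mu_t\in[0,1]$ and $\nu_t\in[\kappa,1]$ are the values produced by the constant gradient $1$. Thus $x_{i,t+1}$ is the point of $\X$ nearest to
\[
y_{i,t}-\operatorname{sign}(c_i)\,s_t,\qquad\text{where}\quad s_t=\alpha_t\mu_t/\nu_t\in[0,r/\sqrt t\,].
\]
In particular, the iterates depend only on the signs of the $c_i$. The minimizer $x_t^*$ is a fixed endpoint of $\X$, so $D_{T,1}=0$. Also $\|g_{1:T,1}\|^2=T\sum_ic_i^2$ and $\hv_T\le\sum_ic_i^2$. Therefore $B_T=O(\sqrt{T\log T})$.

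(a) By induction, $y_{i,t}=0$, $x_{1,t+1}=-s_t$ and $x_{2,t+1}=s_t$. Since $f_t(x)=-x$ has minimum $-L$,
\[
\Reg=LT-2\sum_{t=1}^{T-1}s_t\ge LT-4r\sqrt T .
\]

(b) Consider the two coefficient vectors
\[
\Big(2,-\frac1{n-1},\dots,-\frac1{n-1}\Big)\qquad\text{and}\qquad\Big(1,-\frac2{n-1},\dots,-\frac2{n-1}\Big).
\]
They produce the same iterates, and $\min_\X f_t=-1/n$ for both. The two regrets therefore sum to
\begin{equation}\label{two}
\frac{2T}n+\frac3n\sum_t\Big(x_{1,t}-\frac1{n-1}\sum_{i\ge2}x_{i,t}\Big).
\end{equation}
Let $z_t$ be the Euclidean distance from $(x_{1,t},\dots,x_{n,t})$ to the line $\mathbb{R}\mathbf 1$. As $y_{i,t}\in\X$, we have $|x_{i,t+1}-y_{i,t}|\le s_t$, and \eqref{mix} gives $z_{t+1}\le\sigma z_t+\sqrt n\,s_t$. Hence $z_t\to0$, and \eqref{two} equals $2T/n+o(T)$. At least one of the two instances has $\limsup\Reg/T\ge1/n$.
\end{proof}

The proof uses only $\mu_t\in[0,1]$, so the counterexamples also apply if the algorithm is run with constant momentum $\beta_1$.

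\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $w_{i,t}=\tilde w_{i,t}=\bar h_t$. By \eqref{basic}, $\bar h_t$ is nondecreasing and $\bar h_t\ge\kappa(\frac1n\sum_ig_{i,t}^2)^{1/2}$. Also $n\bar h_t=\sqrt{n\hv_t}$, so \eqref{weights} holds.

Fix $t$ and omit it from the vectors. Write $u=x_t^*$, $x_i^+=x_{i,t+1}$, $e_i=x_i^+-y_i$ and $K=\frac{1+\sigma}{1-\sigma}$. The optimality condition for \eqref{step} is $\langle\alpha_tm_i+h_i\odot e_i,u-x_i^+\rangle\ge0$. Splitting $h_i=\bar h+(h_i-\bar h)$, we obtain
\begin{equation}\label{three}
\alpha_t\langle m_i,x_i^+-u\rangle
\le\tfrac12\big(\|y_i-u\|_{\bar h}^2-\|x_i^+-u\|_{\bar h}^2-\|e_i\|_{\bar h}^2\big)
+\gi\|(h_i-\bar h)\odot e_i\|_1 .
\end{equation}
Since $x_i-x_i^+=(x_i-y_i)-e_i$, two applications of \eqref{young} give
\begin{equation}\label{move}
\alpha_t\langle g_i,x_i-x_i^+\rangle
\le\frac{K+1}2\alpha_t^2\|g_i\|_{1/\bar h}^2+\frac1{2K}\|x_i-y_i\|_{\bar h}^2+\frac12\|e_i\|_{\bar h}^2 .
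\end{equation}

Let $\bar x$ be the common mean of the $x_i$ and of the $y_i$, and let $Z^2=\sum_i\|x_i-\bar x\|_{\bar h}^2$. Applying \eqref{mix} in each coordinate gives $\sum_i\|y_i-\bar x\|_{\bar h}^2\le\sigma^2Z^2$. By the triangle inequality, and then by expanding the squares about $\bar x$,
\begin{equation}\label{var}
\frac1K\sum_i\|x_i-y_i\|_{\bar h}^2\le\frac{(1+\sigma)^2}KZ^2=(1-\sigma^2)Z^2
\le\sum_i\big(\|x_i-u\|_{\bar h}^2-\|y_i-u\|_{\bar h}^2\big).
\end{equation}

Now write
\[
\langle g_i,x_i-u\rangle=\langle m_i,x_i^+-u\rangle+\langle g_i,x_i-x_i^+\rangle+\langle g_i-m_i,x_i^+-u\rangle .
\]
Bound the first two terms by \eqref{three} and \eqref{move}, and the third by $\gi\|g_i-m_i\|_1$. The terms $\|e_i\|_{\bar h}^2$ cancel. Summing over $i$ and using \eqref{var} and $\frac{K+1}2=\frac1{1-\sigma}$, we get
\[
\ell_t\le\Phi_t\Big(\frac1{1-\sigma}\Big)+\frac{\gi}{\alpha_t}\sum_i\|(h_i-\bar h)\odot e_i\|_1 .
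\]
The upper bounds follow from \eqref{lin}, Lemma~\ref{lem:sum} and \eqref{compare}.

For optimality of the coefficient, take the instance of Theorem~\ref{thm:false}(a). There $h_{1,t}=\nu_t$, $h_{2,t}=3\nu_t$, $\bar h_t=\sqrt5\,\nu_t$ and $|e_i|=s_t$, so $E_T=\gi\sum_t\mu_t\le(L+r)T$. Given $\theta\in[0,1)$, choose $L\ge r$ with $\theta(L+r)<L$. Then $\Reg-\theta E_T$ grows linearly and eventually exceeds $B_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fix}}

\begin{proof}
Take $w_{i,t}=h_{i,t}$ and $\tilde w_{i,t}=\tilde h_{i,t}$. By \eqref{vhat2}, $h_{i,t+1}\ge\tilde h_{i,t}$ and $h_{i,t}\ge\kappa|g_{i,t}|$. The columns of $W$ sum to $1$, so $\sum_i\tilde h_{i,t}=\sum_ih_{i,t}$. The two remaining inequalities in \eqref{weights} follow from Cauchy--Schwarz over $i$.

Fix $t$ and abbreviate as in the preceding proof. The quadratic $Q_i=\sum_jW_{ij}q_j$ has Hessian $\operatorname{diag}(\tilde h_i)$ and is minimized over $\X$ at $x_i^+$. Hence $Q_i(x_i^+)+\frac12\|x_i^+-u\|_{\tilde h_i}^2\le Q_i(u)$. Summing over $i$ gives
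\begin{equation}\label{three2}
\alpha_t\sum_{i,j}W_{ij}\langle m_j,x_i^+-u\rangle
\le\frac12\sum_i\big(\|x_i-u\|_{h_i}^2-\|x_i^+-u\|_{\tilde h_i}^2\big)-\frac V2,
\end{equation}
where $V=\sum_{i,j}W_{ij}\|x_i^+-x_j\|_{h_j}^2$. Next, write
\[
\ell_t=\sum_{i,j}W_{ij}\big[\langle m_j,x_i^+-u\rangle+\langle g_j,x_j-x_i^+\rangle+\langle g_j-m_j,x_i^+-u\rangle\big].
\]
Bound the first term by \eqref{three2}, the second by \eqref{young} with $w=h_j$ and $s=2c\alpha_t$, and the third by $\gi\|g_j-m_j\|_1$. For every $c>0$ this yields
\begin{equation}\label{round2}
\ell_t\le\Phi_t(c)-\Big(\frac12-\frac1{4c}\Big)\frac V{\alpha_t}.
\end{equation}
With $c=1/2$, the bounds on $\Reg$ follow from \eqref{lin}, Lemma~\ref{lem:sum} and \eqref{compare}.

To prove \eqref{global}, put $y_i=\sum_jW_{ij}x_j$ and now let $Z^2=\sum_i\|x_i-\bar x\|^2$. By induction, every entry of every $h_{j,t}$ is at least $\underline h$. Since $y_i$ minimizes $x\mapsto\sum_jW_{ij}\|x-x_j\|^2$, inequality \eqref{mix} gives
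\[
V\ge\underline h\sum_{i,j}W_{ij}\|y_i-x_j\|^2=\underline h\Big(Z^2-\sum_i\|y_i-\bar x\|^2\Big)\ge\underline h(1-\sigma^2)Z^2 .
\]
Each loss is $\sqrt p\,\Gi$-Lipschitz, and $\sum_{i,j}\|x_i-x_j\|^2=2nZ^2$. By convexity and Cauchy--Schwarz,
\[
\sum_i\big(f_t(x_i)-f_t(u)\big)\le\ell_t+\frac1n\sum_{i,j}\big(f_{j,t}(x_i)-f_{j,t}(x_j)\big)\le\ell_t+\sqrt{2np}\,\Gi Z .
\]
By \eqref{round2} with $c=1$, the right side is at most
\[
\Phi_t(1)+\sqrt{2np}\,\Gi Z-\frac{\underline h(1-\sigma^2)}{4\alpha_t}Z^2
\le\Phi_t(1)+\frac{2np\Gi^2\alpha_t}{\underline h(1-\sigma^2)} .
\]
Sum over $t$, divide by $n$, and use Lemma~\ref{lem:sum} and $\sum_t\alpha_t\le2\alpha\sqrt T$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:stoch}}

\begin{proof}
The point $x_{i,t}$ is determined before round $t$ and $x_t^*$ is deterministic, so \eqref{lin} holds in expectation. The bounds on $\ell_t$, and those on the distance and gradient terms in Lemma~\ref{lem:sum}, hold for every realization and do not involve $\Gi$. For the momentum terms, $\mathbb{E}\|g_{i,t}\|_1\le\sqrt p\,\xi\le p\xi$. The same bound holds for $m_{i,t-1}$, which is a fixed convex combination of $0$ and earlier gradient estimates. Thus $\sum_t\mathbb{E}\|g_{i,t}-m_{i,t}\|_1\le2\beta_1p\xi/(1-\lambda)$, as required.
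\end{proof}

\end{document}
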